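\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\la{\langle}
\def\ra{\rangle}
\def\R{{\mathbb R}}
\def\HH{{\mathbb H}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\LK{{\mathcal L}}
\def\EC{{\mathcal E}}
\def\eps{\varepsilon}

\begin{document}

\title{Excursion Probabilities of Smooth Isotropic Gaussian Random Fields on Convex Sets of High and Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered, unit-variance Gaussian field whose covariance $\rho(\|p-q\|^2)$ is valid in every dimension, with $\rho$ continuous and non-constant and $\rho'''(0)$ finite. Put $\kappa=\rho''(0)/\rho'(0)^2$ and, for a compact convex set $D$ with first Lipschitz-Killing curvature $\LK_1(D)$, put $w(D)=(-\rho'(0)/\pi)^{1/2}\LK_1(D)$. We study the expected Euler characteristic approximation to $\P\{\sup_{p\in D}X(p)\ge u\}$ in two regimes. (i) For large $u\ge(1+\kappa+\eps)w(D)$, the relative error is at most $e^{-cu^2}$, with constants depending only on $\rho$ and $\eps$. The set $D$ may be infinite-dimensional. (ii) For $u=\lambda w(D)$ with $1<\lambda<1+\kappa$, the approximation is too large by an exponential factor on suitable high-dimensional cubes. Thus, for convex sets in flat spaces, the approximation in \citep{Cheng15} has a dimension-free version, and $1+\kappa$ is the best constant in it for every such $\rho$.
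\end{abstract}

\section{Introduction}

The standard approximation to the excursion probability of a smooth Gaussian field is the expected Euler characteristic of its excursion set. Its accuracy on a fixed parameter set was established by Taylor, Takemura and Adler \citep{TTA05} and by Aza\"is and Wschebor \citep{AW08}; see also \citep{AT07,AW09}. For a smooth, non-degenerate, unit-variance field with covariance $\rho(d_M^2(p,q))$ on a Riemannian manifold $M$, and a suitable compact set $D\subset M$, Cheng \citep[Theorems 2.1 and 2.3]{Cheng15} showed that this expectation equals
\begin{equation}\label{Eq:EC}
\EC_D(u)=\sum_{j\ge0}(-2\rho'(0))^{j/2}\LK_j(D)\beta_j(u),
\end{equation}
and deduced that $\P\{\sup_DX\ge u\}=\EC_D(u)+o(e^{-\alpha_0u^2-u^2/2})$ for some $\alpha_0>0$. Here $\LK_j$ are the Lipschitz-Killing curvatures, $\beta_0=\Psi$ is the standard normal tail, and $\beta_j(u)=(2\pi)^{-(j+1)/2}H_{j-1}(u)e^{-u^2/2}$ for $j\ge1$, where $H_j$ are the monic Hermite polynomials.

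The dimension does not appear in \eqref{Eq:EC}, and the series makes sense even for infinite-dimensional convex sets. The error estimate, however, concerns one fixed finite-dimensional $D$ and does not say how large $u$ has to be. We ask how far it can be made uniform in $D$. We consider compact convex sets in Euclidean or Hilbert space, and non-constant continuous covariances that are valid in all dimensions and have $\rho'''(0)$ finite. The answer involves
\begin{equation}\label{Eq:kappa}
\kappa=\frac{\rho''(0)}{\rho'(0)^2}\ge1,\qquad w(D)=\Big(\frac{-\rho'(0)}{\pi}\Big)^{1/2}\LK_1(D).
\end{equation}
Theorem \ref{Thm:main} shows that $\EC_D(u)$ has relative error at most $e^{-cu^2}$ whenever $u\ge u_0$ and $u\ge(1+\kappa+\eps)w(D)$, where $c$ and $u_0$ depend only on $\rho$ and $\eps$. The second condition may be replaced by $u\ge C_0\E\sup_DX$ with $C_0=C_0(\rho)$. In particular, the approximation holds on every compact convex subset of Hilbert space on which the field is bounded (Corollary \ref{Cor:infinite}).

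We then show that $1+\kappa$ cannot be lowered, for any of these covariances. For each $\lambda\in(1,1+\kappa)$, Theorem \ref{Thm:cubes} gives cubes $D_N\subset\R^N$ of fixed diameter such that, at the level $u_N=\lambda w(D_N)$, the approximation is exponentially small and the true probability is exponentially smaller still. So although \eqref{Eq:EC} involves only $\rho'(0)$, its range of validity is governed by $\rho''(0)$. When $\kappa>1$, no other formula depending only on $\rho'(0)$, $D$ and $u$ can remove the failure (Corollary \ref{Cor:noformula}).

Earlier work in high dimensions is of two kinds. Sudakov \citep{Sudakov76} and Chevet \citep{Chevet76} introduced the intrinsic volumes of infinite-dimensional convex sets. Tsirelson \citep{Tsirelson85}, Vitale \citep{Vitale96} and Mourtada \citep{Mourtada23} connected them with dimension-free inequalities for Gaussian suprema. These give upper bounds on the excursion probability, but not asymptotic equalities. The second kind concerns isotropic fields on high-dimensional spheres. Auffinger and Ben Arous \citep{AB13} found the asymptotics of the mean Euler characteristic. Huang and Sellke \citep{HS23} found the upper large deviation rate of the maximum for one-step replica symmetry breaking models without external field. Aza\"is, Dalmao and De Castro \citep{ADD26} obtained non-asymptotic tail bounds for the Kostlan-Shub-Smale field. We are not aware of an earlier bound on the relative error of \eqref{Eq:EC} that is uniform over convex sets.

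As in \citep{TTA05,AW08}, we bound the error by counting high critical points that are not global maxima. As in \citep{HS23}, we then apply a Gaussian comparison to the field conditioned on one critical point. The difficulty is that a convex set may have arbitrarily many faces arbitrarily close to that point. The main new tool is Lemma \ref{Lem:flow}. It says that, seen from a typical point and at all scales simultaneously, a polytope behaves no worse than a flat of the dimension of a typical face. The proof for cubes adapts Guerra's bound \citep{Guerra03} and Toninelli's argument for the de Almeida-Thouless instability \citep{Toninelli02}.

\section{Smooth Isotropic Gaussian Random Fields on Convex Sets}

\subsection{Preliminaries on Convex Sets}

Write $\varphi_N$ for the standard normal density on $\R^N$ and $\varphi=\varphi_1$. Throughout, $h$ is a standard normal vector and $\eta$ is a standard normal variable, each independent of everything else.

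For a compact convex set $K\subset\R^N$, the $\LK_j(K)$ are the intrinsic volumes. They increase with $K$ and do not depend on the ambient dimension. Put $w_j(K)=(2\pi)^{-j/2}\LK_j(K)$. The formulas of Sudakov \citep{Sudakov76} and Hadwiger \citep{Hadwiger75} state that
\[
w_1(K)=\E\sup_{q\in K}\la h,q\ra,\qquad
W(K):=\int_{\R^N}\sup_{q\in K}\varphi_N(\xi-q)\,d\xi=\sum_{j\ge0}w_j(K).
\]
Up to scaling, $W$ is the Wills functional.

Let $K$ be a polytope, with relatively open faces $F$ and outer normal cones $N_F$. Then
\begin{equation}\label{Eq:wj}
w_j(K)=\sum_{\dim F=j}\int_F\int_{N_F}\varphi_N(g)\,dg\,dp .
\end{equation}
The cells $F+N_F$ partition $\R^N$. Thus each $\xi$ is uniquely written as $p+g$ with $p\in F$ and $g\in N_F$. Here $p$ is the point of $K$ nearest to $\xi$, and $\la g,q-p\ra\le0$ for all $q\in K$. Both $p$ and $g$ are Lipschitz functions of $\xi$, and $\nabla_\xi(\|g\|^2/2)=g$. Inside a cell, the derivative of $p$ is the orthogonal projection $P$ onto the direction of $F$.

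We call a random $\xi=p+g$ with density $\varphi_N(g)/W(K)$ a \emph{Wills point} of $K$, and we write $J=\dim F$, so that $\P\{J=j\}=w_j(K)/W(K)$. This distribution was studied in \citep{LMNPT20}. Parts (i) and (iii) of the next lemma are known \citep{AHY21,AMM22}, and part (ii) with $K=\{0\}$ is McMullen's inequality \citep{McMullen91}.

\begin{lemma}\label{Lem:Wills}
Let $K\subset\R^N$ be a polytope and let $L\subset\R^N$ be compact and convex.
\begin{itemize}
\item[(i)] The function $s\mapsto\log W(K+sL)$ is concave on $[0,\infty)$.
\item[(ii)] $W(K+L)\le W(K)e^{w_1(L)}$.
\item[(iii)] With $m=\E J$, we have $\E z^J\le e^{m(z-1)}$ for all $z\ge0$, and ${\rm Var}(J)\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
The distance from $\xi$ to $K+sL$ is jointly convex in $(\xi,s)$, so (i) follows from Pr\'ekopa's theorem. In particular, $\log\E z^J=\log W(zK)-\log W(K)$ is concave in $z$. Its first two derivatives at $z=1$ are $m$ and ${\rm Var}(J)-m$, which gives (iii).

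Let $S(y)=\sup_{l\in L}\la y,l\ra$. For $q\in K$ and $l\in L$,
\[
\tfrac12\|\xi-q-sl\|^2\ge\la g,\xi-q-sl\ra-\tfrac12\|g\|^2\ge\tfrac12\|g\|^2-sS(g).
\]
Hence $W(K+sL)\le W(K)\E e^{sS(g)}$. Using (i) and letting $s\downarrow0$, we get $\log W(K+L)\le\log W(K)+\E S(g)$.

It remains to show that $\E S(g)\le\E S(h)$. By mollification, we may replace $S$ by a smooth convex function $\psi$ with bounded first and second derivatives. Integration by parts in $\xi$ and in $h$ gives, for $0\le\sigma\le\pi/2$,
\[
\frac{d}{d\sigma}\E\psi(g\cos\sigma+h\sin\sigma)=\sin\sigma\cos\sigma\,\E\,{\rm tr}\big(P\,\nabla^2\psi(g\cos\sigma+h\sin\sigma)\big)\ge0.
\]
This proves (ii).
\end{proof}

If $q$ ranges only over the face containing $p$, then $\la h,q-p\ra/\|q-p\|$ is at most a chi variable with $J$ degrees of freedom. The next lemma extends the resulting Chernoff bound to all of $K$, once $\|q-p\|^2$ is replaced by $\|\xi-q\|^2-\|\xi-p\|^2$. The cost is a factor of $5$.

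\begin{lemma}\label{Lem:flow}
Let $p+g$ be a Wills point of a polytope $K$, and let $M>0$ and $0<s<1/2$. With probability at least $1-5e^{-sM}\E(1-2s)^{-J/2}$,
\begin{equation}\label{Eq:flow}
\la h,q-p\ra\le\sqrt{M\big(\|q-p\|^2-2\la g,q-p\ra\big)}\qquad\text{for all }q\in K.
\end{equation}
\end{lemma}

\begin{proof}
Run the Hamiltonian flow $\dot\xi_\tau=h_\tau$, $\dot h_\tau=-g_\tau$ from $(\xi,h)$, where $\xi_\tau=p_\tau+g_\tau$ is the decomposition above. The vector field is Lipschitz and divergence free, and $\|g_\tau\|^2+\|h_\tau\|^2$ is conserved. Hence the flow preserves the law of $(\xi,h)$. By Fubini's theorem, almost surely $\xi_\tau$ is interior to a cell for almost every $\tau$. At such times $\dot p_\tau=P_\tau h_\tau$. Put
\[
Q_\tau=\|P_\tau h_\tau\|^2=\|\dot p_\tau\|^2=\la h_\tau,\dot p_\tau\ra .
\]
This process is stationary, and $\E e^{sQ_0}=\E(1-2s)^{-J/2}$.

Fix $q\in K$, and define $\ell_\tau=\|q-p_\tau\|$ and
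\[
a_\tau=\tfrac12\|g_\tau\|^2-\tfrac12\|\xi_\tau-q\|^2=\la g_\tau,q-p_\tau\ra-\tfrac12\ell_\tau^2\le-\tfrac12\ell_\tau^2 .
\]
Then $\dot a_\tau=\la h_\tau,q-p_\tau\ra$ is locally Lipschitz, and $\ddot a_\tau+a_\tau=-\frac12\ell_\tau^2-Q_\tau$ almost everywhere. For $0<\sigma<\pi/2$, variation of constants yields
\begin{equation}\label{Eq:variation}
a_0\cos\sigma+\dot a_0\sin\sigma\le-\tfrac12\ell_\sigma^2+\int_0^\sigma\big(\tfrac12\ell_{\sigma-y}^2+Q_{\sigma-y}\big)\sin y\,dy .
\end{equation}
Let $b=\tan\sigma-\sigma>0$, so that $\int_0^\sigma(b+y)\sin y\,dy=b$. By the Cauchy-Schwarz inequality,
\[
\ell_{\sigma-y}^2\le\Big(\ell_\sigma+\int_0^yQ_{\sigma-z}^{1/2}\,dz\Big)^2\le(b+y)\Big(\frac{\ell_\sigma^2}{b}+\int_0^yQ_{\sigma-z}\,dz\Big).
\]
When this is inserted in \eqref{Eq:variation}, the terms containing $\ell_\sigma$ cancel. The right side is therefore at most $\int_0^\sigma k(z)Q_{\sigma-z}\,dz$, where
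\[
k(z)=\sin z+\frac12\int_z^\sigma(b+y)\sin y\,dy\le\frac32\tan\sigma,\qquad\int_0^\sigma k(z)\,dz=\frac12\sin\sigma\tan\sigma .
\]
Dividing by $\cos\sigma$, we obtain
\begin{equation}\label{Eq:average}
a_0+\dot a_0\tan\sigma\le\tfrac12\bar Q_\sigma\tan^2\sigma .
\end{equation}
Here $\bar Q_\sigma$ does not depend on $q$. It is an average of $Q$ over $[0,\sigma]$ against a probability density bounded by $3/\sin\sigma\le5/\sigma$.

By Jensen's inequality, $e^{s\bar Q_\sigma}\le5\sigma^{-1}\int_0^\sigma e^{sQ_\tau}d\tau$. The maximal ergodic theorem \citep{Wiener39} states that a nonnegative stationary process $R$ satisfies $\P\{\sup_\sigma\sigma^{-1}\int_0^\sigma R_\tau d\tau>y\}\le\E R_0/y$. Hence
\[
\P\Big\{\sup_\sigma\bar Q_\sigma>M\Big\}\le5e^{-sM}\E e^{sQ_0}.
\]
Outside this event, if $\dot a_0>0$, we take $\tan\sigma=\dot a_0/M$ in \eqref{Eq:average} and get $\dot a_0^2\le-2Ma_0$, which is \eqref{Eq:flow}. If $\dot a_0\le0$, then \eqref{Eq:flow} is trivial.
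\end{proof}

To reach the sharp constant we need a second estimate, which uses the width of $K$.

\begin{lemma}\label{Lem:width}
Let $p+g$ be a Wills point of a polytope $K$. For $a,b\ge0$,
\[
\E\Big[(1+a)^J\exp\sup_{q\in K}\Big(\la ag+bh,q-p\ra-\frac{a^2+b^2}{2}\|q-p\|^2\Big)\Big]\le e^{\sqrt{a^2+b^2}\,w_1(K)} .
\]
\end{lemma}

\begin{proof}
Put $\xi'=(1+a)p+g$ and $h'=h+bp$. The left side multiplied by $W(K)$ equals
\[
\iint(1+a)^J\sup_{q\in K}\varphi_{2N}\big((\xi',h')-(p,0)-(aq,bq)\big)\,d\xi\,dh .
\]
The map $\xi\mapsto\xi'$ carries the cells of $K$ affinely onto those of $(1+a)K$. Thus $(\xi,h)\mapsto(\xi',h')$ is a piecewise affine bijection with Jacobian $(1+a)^J$. The integral is therefore at most $W(K\times\{0\}+L)$, where $L=\{(aq,bq):q\in K\}$. Since $L$ is congruent to $\sqrt{a^2+b^2}\,K$, Lemma \ref{Lem:Wills}(ii) completes the proof.
\end{proof}

\subsection{Isotropic Gaussian Random Fields on Hilbert Space}

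Let $\HH$ be an infinite-dimensional separable real Hilbert space, and regard every $\R^N$ as a subspace of $\HH$. We impose two conditions on the centered Gaussian field $X=\{X(p),p\in\HH\}$.

\begin{itemize}
\item[({\bf A}1).] $\E\{X(p)X(q)\}=\rho(\|p-q\|^2)$, where $\rho$ is continuous and $\rho(0)=1$.
\item[({\bf A}2).] $\rho$ is not constant, and $\rho'''(0)$ is finite.
\end{itemize}

By Schoenberg's theorem \citep{Schoenberg38}, ({\bf A}1) means that $\rho(y)=\E e^{-Ay/2}$ for a random variable $A\ge0$. Then ({\bf A}2) says that $\E A>0$ and $\E A^3<\infty$. The results below are invariant under dilations of $\HH$. In all lemmas and proofs we therefore normalize $-2\rho'(0)=\E A=1$, so that $\kappa=\E A^2$ and $w(D)=w_1(D)$.

Let $D\subset\HH$ be nonempty, compact and convex. Define $\LK_j(D)$ as the supremum of $\LK_j(K)$ over polytopes $K\subset D$. We take $\sup_DX$ over a countable dense subset. By mean-square continuity, a different choice changes it only on a null set. Put $\mu(D)=\E\sup_DX$. Since $1-\rho$ is concave,
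\begin{equation}\label{Eq:increments}
\frac{2(1-\rho(d^2))}{d^2}\|p-q\|^2\le\E(X(p)-X(q))^2\le\|p-q\|^2\qquad\text{if }\|p-q\|\le d .
\end{equation}
The Sudakov-Fernique inequality \citep[Theorem 2.2.3]{AT07} then shows that $\mu(D)\le w(D)$, and that one of them is finite only if the other is.

If $w(D)<\infty$, then $\sum_jw_j(D)t^j\le e^{tw(D)}$ for $t\ge0$, by Lemma \ref{Lem:Wills}(ii). Since $H_j(u)=\E(u+i\eta)^j$, the series \eqref{Eq:EC} converges absolutely and locally uniformly, and
\begin{equation}\label{Eq:series}
\sum_{j\ge1}\LK_j(D)|\beta_j(u)|\le\varphi(u)\,\E e^{(1+|u|+|\eta|)w(D)} .
\end{equation}

Put $\rho_0(r)=\E e^{-Ar^2/2}$ and $\rho_1(r)=\E Ae^{-Ar^2/2}$. We often omit the argument $r$. For $r>0$,
\begin{equation}\label{Eq:rho}
\begin{gathered}
e^{-\kappa r^2/2}\le\rho_1\le\rho_0<1,\qquad 1-\rho_1\le1-e^{-\kappa r^2/2}\le\kappa(1-\rho_0),\\
\frac{r^2\rho_1}{2}+\frac{(1-\rho_1)^2}{2\kappa}\le1-\rho_0 .
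\end{gathered}
\end{equation}
Indeed, the lower bound on $\rho_1$ is Jensen's inequality for the size-biased law of $A$. Also $\rho_1\le\rho_0$, because $A$ and $e^{-Ar^2/2}$ have nonpositive covariance. For the remaining inequalities, write $1-\rho_0(r)=\int_0^{r^2/2}\rho_1(\sqrt{2y})\,dy$, and bound the integrand below by $e^{-\kappa y}$ and by $\max\{\rho_1(r),1-\kappa y\}$ respectively.

On each $\R^N$ the field has a $C^2$ version. Gaussian regression at a point $p$ gives, with $r=\|v\|$,
\begin{equation}\label{Eq:regression}
\begin{split}
X(p+v)&=\rho_0(r)X(p)+\rho_1(r)\la\nabla X(p),v\ra+Y(v),\\
\nabla^2X(p)&=-(X(p)+Z)I+\sqrt\kappa\,G .
\end{split}
\end{equation}
Here $(X(p),\nabla X(p))$ is standard normal. The triple $(Y,Z,G)$ is centered Gaussian, is independent of $(X(p),\nabla X(p))$, and has a law that does not depend on $p$. The matrix $G$ is GOE, with off-diagonal variance $1$ and diagonal variance $2$. The variable $Z$ is independent of $G$, and
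\begin{equation}\label{Eq:Z}
\E Z^2=\kappa-1,\qquad\E\{Y(v)Z\}=\rho_1(r)-\rho_0(r).
\end{equation}
To construct $Z$ and $G$, represent $X(p+v)$ as $\mathcal W(e^{-Ar^2/2})+U(v)$. Here $\mathcal W$ is an isonormal process on the $L^2$ space of the law of $A$, and $U$ is an independent field with covariance $\E[e^{-A(\|v\|^2+\|v'\|^2)/2}(e^{A\la v,v'\ra}-1)]$. Then take $Z=\mathcal W(A-1)$ and $\sqrt\kappa\,G=\nabla^2U(0)$.

In particular, the gradient and the Hessian are jointly non-degenerate. The Hessian is mean-square Lipschitz by ({\bf A}2), so the smoothness and regularity conditions of \citep{Cheng15} hold on every $\R^N$.

Fix $\eps\in(0,1]$. In the rest of this section, $c$ and $C$ denote positive constants that depend only on $\rho$ and $\eps$. In the next two lemmas, $D\subset\R^N$ is a polytope with more than one point, $w=w(D)$, $\mu=\mu(D)$ and $f(t)=\log W(tD)$.

\begin{lemma}\label{Lem:saddle}
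There is a constant $C_1=C_1(\rho)$ with the following property. Suppose that
\[
{\rm(a)}\quad x\ge(1+\kappa+\eps)w\qquad\text{or}\qquad{\rm(b)}\quad x\ge C_1\mu .
\]
Then $x=t+\omega$ for some $t\in[x/2,x]$, where $\omega=f'(t)\in(0,w]$ and
\begin{equation}\label{Eq:saddle}
\omega\le\frac{t}{\kappa+\eps},\qquad\mu\le\frac{x}{1+\kappa+\eps}.
\end{equation}
Moreover $w\le t/(\kappa+\eps)$ in case {\rm(a)}, and $\omega\le t/(8\kappa(1+\kappa))$ in case {\rm(b)}. If also $x\ge C$, then
\begin{equation}\label{Eq:mainterm}
\sum_jw_j(D)H_j(x)\ge c\,W(tD)e^{\omega^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $f$ is concave, $f(0)=0$ and $0<f'\le f'(0)=w$. In case (a), the equation $t+f'(t)=x$ has a solution in $[x-w,x]$, and the stated bounds on $t$, $\omega$, $\mu$ and $w$ follow.

For case (b), cover $D$ by the unit balls centered at a maximal $1$-separated subset. By Sudakov's minoration there are at most $e^{C'\mu^2}$ balls, where $C'=C'(\rho)$. By \eqref{Eq:increments}, the part of $D$ in each ball has $w_1\le C'\mu$. Since $W$ is subadditive under unions, Lemma \ref{Lem:Wills}(ii) gives $f(t)\le C'(\mu^2+t\mu)$. Thus $f'(t)\le f(t)/t\le2C'\mu$ for $t\ge\mu$. If $C_1$ is large, then $t+f'(t)=x$ has a solution in $[x/2,x]$, and it satisfies the stated bounds.

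Let $J$ be the face dimension of a Wills point of $tD$, so that $m=\E J=t\omega\le t^2$. Shifting the contour in $H_j(x)=\int(x+iy)^j\varphi(y)dy$, we find
\begin{equation}\label{Eq:contour}
\frac{\sum_jw_j(D)H_j(x)}{W(tD)e^{\omega^2/2}}=\int_\R\E(1+iy/t)^J\,e^{-i\omega y}\varphi(y)\,dy .
\end{equation}
Take any sequence of pairs $(D,x)$ satisfying (a) or (b), with $x\to\infty$. Since ${\rm Var}(J)\le t^2$, there is a subsequence along which $(J-m)/t$ converges in law to some $R$ and $\omega/t\to a\le(1+\eps)^{-1}$. For fixed $y$, the variable $J\log(1+iy/t)-i\omega y$ then converges in law to $iyR+ay^2/2$. Lemma \ref{Lem:Wills}(iii) gives
\[
\E|1+iy/t|^{2J}\le e^{y^2},\qquad\E|1+iy/t|^J\le e^{y^2/(2+2\eps)} .
\]
The first bound allows us to pass to the limit in the expectation, and the second in the integral. So \eqref{Eq:contour} converges to $(1-a)^{-1/2}\E e^{-R^2/(2-2a)}>0$. As the sequence was arbitrary, \eqref{Eq:mainterm} follows.
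\end{proof}

\begin{lemma}\label{Lem:global}
Let $x=t+\omega$ be as in Lemma \ref{Lem:saddle}. Let $tp+g$, with $p\in D$, be a Wills point of $tD$ that is independent of $Y$. Put
\[
\Delta(r)=t(1-\rho_0(r))+\omega(1-\rho_1(r)).
\]
There is $\delta_1=\delta_1(\rho,\eps)>0$ such that, with probability at least $1-Ce^{-cx^2}$,
\begin{equation}\label{Eq:global}
\rho_1(r)\la g,v\ra+Y(v)\le\Delta(r)-\delta_1t(1-\rho_0(r))\qquad\text{for all }v\in D-p,\ r=\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
Define $r_1$ by $e^{-\kappa r_1^2/2}=1/(1+\kappa)$. Recall that $\la g,v\ra\le0$ on $D-p$.

\emph{Step 1: distant points.} For $r\ge r_1$, \eqref{Eq:rho} gives $\Delta(r)\ge x(1-\rho_0)\ge x/(1+\kappa)$. For each fixed $p$, Jensen's inequality and \eqref{Eq:regression} give $\E\sup_{D-p}Y\le\mu\le x/(1+\kappa+\eps)$. Also $\E Y(v)^2\le1$. If $\delta_1$ is small, the Borell-TIS inequality yields \eqref{Eq:global} for all $r\ge r_1$, with the required probability.

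\emph{Step 2: two bounds for a linear field.} Let $\delta\in(0,1)$ be a small constant, to be fixed in Step 3, and let $m=\E J=t\omega\le t^2$. We claim that, with probability at least $1-Ce^{-cx^2}$,
\begin{align}
\la h,v\ra&\le\sqrt{(m+\delta t^2)\big(r^2-2\la g,v\ra/t\big)},\label{Eq:G1}\\
\la g\cos\sigma+h\sin\sigma,v\ra&\le w-\omega\cos\sigma+(4+r_1^2)\delta t\label{Eq:G2}
\end{align}
for all $v\in D-p$ with $r\le r_1$ and all $\sigma\in[0,\pi/2]$.

For \eqref{Eq:G1}, apply Lemma \ref{Lem:flow} to $tD$ with $M=m+\delta t^2$ and $s=\delta/6$. By Lemma \ref{Lem:Wills}(iii) and the inequality $(1-2s)^{-1/2}\le1+s+3s^2$, the probability of failure is at most $5e^{-\delta^2t^2/12}$.

For \eqref{Eq:G2}, first fix $\sigma$. By Lemma \ref{Lem:width} with $(a,b)=\delta(\cos\sigma,\sin\sigma)$ and Markov's inequality, outside an event of probability $e^{-\delta^2t^2}$ we have, for all these $v$,
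\[
J\log(1+a)+\delta t\la g\cos\sigma+h\sin\sigma,v\ra-\tfrac12\delta^2t^2r_1^2\le\delta tw+\delta^2t^2 .
\]
Lemma \ref{Lem:Wills}(iii) with $z=e^{-\delta}$ shows that $J\ge m-\delta t^2$ outside an event of probability $e^{-\delta^2t^2/2}$. In that case $J\log(1+a)\ge m(a-\delta^2/2)-\delta^2t^2$. We obtain \eqref{Eq:G2} for this $\sigma$, with $3$ in place of $4$.

Apply this to a grid in $[0,\pi/2]$ that has mesh at most $\delta$ and contains $\pi/2$. If $\la h,v\ra\ge0$, the left side of \eqref{Eq:G2} increases with $\sigma$, so we may round $\sigma$ up to the grid at a cost of $\delta\omega\le\delta t$. If $\la h,v\ra<0$, the left side is nonpositive, and \eqref{Eq:G2} holds because $\omega\le w$. The claim follows.

\emph{Step 3: combining the two bounds.} For $0<r\le r_1$, define $\sigma=\sigma(r)\in(0,\pi/2)$ by $\cos\sigma=\rho_1(r)$, and put
\[
T(v)=\la g,v\ra\cos\sigma+(1+\delta)\la h,v\ra\sin\sigma .
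\]
We show that, if $\delta$ and $\delta_1$ are small enough, then \eqref{Eq:G1} and \eqref{Eq:G2} imply
\begin{equation}\label{Eq:T}
T(v)\le\Delta(r)-2\delta_1t(1-\rho_0(r)).
\end{equation}
Let $\gamma=1/\kappa-1/(\kappa+\eps)$, and choose $\theta\in[1/2,1)$ with $\theta^{-2}\le1+\gamma/4$. Define $k>0$ by
\[
k^2=(1+\delta)^2(\omega/t+\delta)\le\omega/t+7\delta .
\]

Suppose first that $\kappa k^2\le\theta^2\rho_1$. With $y=-\la g,v\ra/t\ge0$, \eqref{Eq:G1} and the arithmetic-geometric mean inequality give
\[
\frac{T(v)}{t}\le k\sqrt{(1-\rho_1^2)(r^2+2y)}-y\rho_1\le\frac{\theta r^2\rho_1}{2}+\frac{k^2(1-\rho_1^2)}{2\theta\rho_1}.
\]
By the assumption on $k$ and by \eqref{Eq:rho},
\begin{align*}
\frac{T(v)}{t}-k^2(1-\rho_1)&\le\frac{\theta r^2\rho_1}{2}+\frac{k^2(1-\rho_1)(1+\rho_1-2\theta\rho_1)}{2\theta\rho_1}\\
&\le\theta\Big(\frac{r^2\rho_1}{2}+\frac{(1-\rho_1)^2}{2\kappa}\Big)+\theta(1-\theta)\frac{\rho_1(1-\rho_1)}{\kappa}\\
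&\le\theta(2-\theta)(1-\rho_0).
\end{align*}
Hence $T(v)\le\Delta(r)-[(1-\theta)^2-7\kappa\delta]\,t(1-\rho_0)$, which gives \eqref{Eq:T}.

Suppose next that $\kappa k^2>\theta^2\rho_1$. Since $\theta^2\rho_1\ge1/(4+4\kappa)$, this is impossible in case (b) when $\delta$ is small. So we are in case (a), and $w\le t/\kappa-\gamma t$. By \eqref{Eq:rho},
\[
1-\rho_0\ge\frac{1-\rho_1}{\kappa}\ge\frac1\kappa-\frac{k^2}{\theta^2}\ge\frac1\kappa-\frac\omega t-\frac\gamma4-28\delta .
\]
Therefore $\Delta(r)\ge w-\omega\rho_1+(3\gamma/4-28\delta)t$. On the other hand, \eqref{Eq:G2} at the angles $\sigma(r)$ and $\pi/2$ gives $T(v)\le w-\omega\rho_1+(9+2r_1^2)\delta t$. Again \eqref{Eq:T} follows.

\emph{Step 4: passing to $Y$.} For $0<r\le r_1$, put $n(r)=r\sin\sigma(r)$ and $\hat Y(v)=Y(v)/n(r)$. Both $n(r)$ and $1-\rho_0(r)$ are comparable to $r^2$ on this interval.

Fix a unit vector $e_1$. The process $Y(re_1)$ is $C^2$, it vanishes at $r=0$ together with its derivative, and its law depends only on $\rho$. Hence $\sup_{0<r\le r_1}|\hat Y(re_1)|$ is finite almost surely. Being a Gaussian supremum, it has second moment at most $C$.

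For $\|v\|=\|v'\|=r$, \eqref{Eq:increments} and \eqref{Eq:regression} give $\E(Y(v)-Y(v'))^2\le(1-\rho_1^2)\|v-v'\|^2$. By rotation invariance, for unit vectors $e$ and $e'$,
\[
\|\hat Y(re)-\hat Y(r'e')\|_{L^2}\le\|e-e'\|+\|\hat Y(re_1)-\hat Y(r'e_1)\|_{L^2}.
\]
So the increments of $\hat Y(re)$ are dominated by those of $(1+\delta)\la h,e\ra+(1+1/\delta)^{1/2}\hat Y(re_1)$. Condition on $(p,g)$ and put
\[
\psi(v)=\big[\rho_1\la g,v\ra-\Delta(r)+\delta_1t(1-\rho_0)\big]/n(r).
\]
The Sudakov-Fernique inequality, which allows a common mean function, gives
\begin{equation}\label{Eq:SF}
\E_Y\sup_v\big[\hat Y(v)+\psi(v)\big]\le\E_h\sup_v\big[(1+\delta)\la h,v/r\ra+\psi(v)\big]+C,
\end{equation}
where $v$ ranges over the points of $D-p$ with $0<r\le r_1$.

By \eqref{Eq:T}, the supremum on the right is at most $-cx$ on the event of Step 2. Outside a set of $(p,g)$ of probability $Ce^{-cx^2}$, that event has conditional probability at least $1/2$. The supremum is a $2$-Lipschitz function of $h$, so for such $(p,g)$ the right side of \eqref{Eq:SF} is at most $C-cx$. Since $\E\hat Y(v)^2\le C$, Gaussian concentration gives $\P_Y\{\sup_v[\hat Y(v)+\psi(v)]>0\}\le Ce^{-cx^2}$. This proves \eqref{Eq:global} for $r\le r_1$.
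\end{proof}

We shall use K\"osters' formula \citep{Kosters08} for the $j\times j$ GOE matrices $G_j$. For $s\in\R$ and $0<z<1$,
\begin{equation}\label{Eq:Kosters}
\sum_{j\ge0}\frac{z^j}{j!}\,\E\det(sI-G_j)^2=(1-z)^{-5/2}(1+z)^{-1/2}\exp\Big(\frac{s^2z}{1+z}\Big).
\end{equation}

\begin{theorem}\label{Thm:main}
Let $X$ be a centered Gaussian field satisfying $({\bf A}1)$ and $({\bf A}2)$, and let $0<\eps\le1$. There are constants $C_0=C_0(\rho)$, $c=c(\rho,\eps)>0$ and $u_0=u_0(\rho,\eps)$ with the following property. If $D\subset\HH$ is a nonempty compact convex set, $u\ge u_0$ and
\[
u\ge\min\Big\{(1+\kappa+\eps)\,w(D),\ C_0\,\E\sup_{p\in D}X(p)\Big\},
\]
then $\EC_D(u)$ is finite and
\begin{equation}\label{Eq:main}
\Big|\P\Big\{\sup_{p\in D}X(p)\ge u\Big\}-\EC_D(u)\Big|\le e^{-cu^2}\EC_D(u).
\end{equation}
\end{theorem}

\begin{proof}
First let $D\subset\R^N$ be a polytope, and let $u$ satisfy (a) or (b) of Lemma \ref{Lem:saddle}. The case of a single point is trivial, so we exclude it.

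Call a point $p$ of a face $F$ \emph{critical} if $\nabla X(p)\in N_F$. Give it the sign of $\det(-\nabla_F^2X(p))$, which is $+1$ at a vertex. Almost surely there are finitely many critical points, and none is degenerate \citep[Section 11.3]{AT07}. Let $\chi_u$ be the sum of the signs of the critical points with $X(p)\ge u$. Let $B_p$ be the event that $X(q)\ge X(p)$ for some $q\in D\setminus\{p\}$. A global maximizer is critical and has sign $+1$, so
\[
\big|\chi_u-{\bf 1}\{\sup\nolimits_DX\ge u\}\big|\le\#\{p\text{ critical}:X(p)\ge u,\ B_p\text{ occurs}\}.
\]

We apply the weighted Kac-Rice formula \citep[Theorem 6.4]{AW09} on each face. It is stated for bounded continuous weights of the point and the path. It therefore identifies two finite measures, and so extends to Borel weights. Since $\E\det((x+Z)I-\sqrt\kappa\,G_j)=H_j(x)$, equations \eqref{Eq:wj} and \eqref{Eq:regression} give
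\begin{equation}\label{Eq:ECintegral}
\E\chi_u=\int_u^\infty\sum_jw_j(D)H_j(x)\,\varphi(x)\,dx=\EC_D(u).
\end{equation}
Likewise, the left side of \eqref{Eq:main} is at most $\int_u^\infty R(x)\varphi(x)\,dx$, where
\[
R(x)=\sum_F\int_F\int_{N_F}\E\big[|\det\nabla_F^2X(p)|\,{\bf 1}_{B_p}\,\big|\,X(p)=x,\nabla X(p)=g\big]\varphi_N(g)\,dg\,dp .
\]

Fix $x\ge u$, write $x=t+\omega$ as in Lemma \ref{Lem:saddle}, and put $m=t\omega$ and $\pi_j=e^{-m}m^j/j!$. Keep a single term of \eqref{Eq:Kosters}, with $z=\kappa\omega/t\le\kappa/(\kappa+\eps)$. This gives
\begin{equation}\label{Eq:det}
\E\big[\det((x+Z)I-\sqrt\kappa\,G_j)^2\,\big|\,Z\big]^{1/2}\le Ct^je^{-m/2}\pi_j^{-1/2}\exp\Big(\frac{\omega(x+Z)^2}{2(t+\kappa\omega)}\Big).
\end{equation}
The last factor has mean $((t+\kappa\omega)/x)^{1/2}e^{\omega x/2}\le\sqrt\kappa\,e^{\omega x/2}$. Weighting the law of $Z$ by this factor produces the law of $Z+(\kappa-1)(\omega+\eta\sqrt{\omega/x})$. By \eqref{Eq:Z}, the same weighting turns $Y$ into $Y-(\rho_0-\rho_1)(\omega+\eta\sqrt{\omega/x})$. This remains true for $\kappa=1$, since then $Z=0$ and $\rho_0=\rho_1$.

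Let $\tilde\P$ be the law under which $(Y,Z)$ is weighted in this way and $tp+g$ is an independent Wills point of $tD$. Under $\tilde\P$, the conditioned field can be written as
\[
X(p+v)-x=\rho_1\la g,v\ra+Y(v)-\Delta(r)-(\rho_0-\rho_1)\eta\sqrt{\omega/x},
\]
where $Y$ has its original law. By \eqref{Eq:rho}, the last term is at most $\kappa(1-\rho_0)|\eta|$ in absolute value. If \eqref{Eq:global} holds and $\kappa|\eta|<\delta_1t$, then $X(p+v)<x$ for every nonzero $v\in D-p$. By Lemma \ref{Lem:global}, $\tilde\P(B_p)\le Ce^{-cx^2}$.

Now apply the Cauchy-Schwarz inequality conditionally on $Z$, then \eqref{Eq:det}, and then H\"older's inequality. The factor $t^j$ converts the faces of $D$ into those of $tD$, and $\omega x-m=\omega^2$. Thus
\begin{align*}
R(x)&\le CW(tD)e^{\omega^2/2}\,\tilde\E\big[\pi_J^{-1/2}\,\tilde\P(B_p\,|\,p,g,Z)^{1/2}\big]\\
&\le CW(tD)e^{\omega^2/2}\big(\tilde\E\,\pi_J^{-3/4}\big)^{2/3}\,\tilde\P(B_p)^{1/3}.
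\end{align*}
Lemma \ref{Lem:Wills}(iii) with $z=j/m$ and Stirling's formula give $\tilde\P\{J=j\}\le e\sqrt{j+1}\,\pi_j$. Also $\pi_j\le2^{-j}$ for $j\ge6m$. Hence
\[
\tilde\E\,\pi_J^{-3/4}\le e\sum_j\sqrt{j+1}\,\pi_j^{1/4}\le C(1+m)^{3/2}.
\]
Since $m\le x^2$, comparison with \eqref{Eq:mainterm} yields $R(x)\le e^{-cx^2}\sum_jw_j(D)H_j(x)$ for $x\ge u\ge u_0$. By \eqref{Eq:ECintegral}, this proves \eqref{Eq:main} for polytopes.

For general $D$, take $C_0=2C_1$. The hypothesis implies $w(D)<\infty$. Choose increasing polytopes $D_k\subset D$ such that their union is dense and $\LK_j(D_k)\uparrow\LK_j(D)$ for every $j$. Then $\EC_{D_k}\to\EC_D$ pointwise by \eqref{Eq:series}, and $\sup_{D_k}X\uparrow\sup_DX$ almost surely. For $u'<u$,
\[
\lim_k\P\{\sup\nolimits_{D_k}X\ge u\}\le\P\{\sup\nolimits_DX\ge u\}\le\lim_k\P\{\sup\nolimits_{D_k}X\ge u'\}.
\]
After increasing $u_0$, the result for polytopes, with $\eps/2$ in place of $\eps$, applies to every $D_k$ at the level $u$ and at all $u'$ close to $u$. Let $k\to\infty$ and then $u'\uparrow u$, and use the continuity of $\EC_D$.
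\end{proof}

\begin{corollary}\label{Cor:infinite}
Assume $({\bf A}1)$ and $({\bf A}2)$, and let $D\subset\HH$ be nonempty, compact and convex. If $\LK_1(D)=\infty$, then $\sup_DX=\infty$ almost surely. If $\LK_1(D)<\infty$, then as $u\to\infty$,
\[
\P\Big\{\sup_{p\in D}X(p)\ge u\Big\}=\sum_{j=0}^\infty(-2\rho'(0))^{j/2}\LK_j(D)\beta_j(u)+o(e^{-\alpha_0u^2-u^2/2}),
\]
where $\alpha_0>0$ depends only on $\rho$.
\end{corollary}

\begin{proof}
If $\LK_1(D)=\infty$, then $\mu(D)=\infty$. The first assertion follows from Gaussian concentration for maxima over finite subsets. The second follows from Theorem \ref{Thm:main} with $\eps=1$ and from \eqref{Eq:series}, with $\alpha_0=c/2$.
\end{proof}

\begin{remark}
We add three comments on the scope of these results.
\begin{itemize}
\item For $D\subset\R^N$ we have $w(D)\le\frac12(-2\rho'(0)N)^{1/2}\,{\rm diam}(D)$. On convex sets of bounded diameter, levels of order $\sqrt N$ are therefore enough.
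\item By Gaussian concentration, the excursion probability exceeds $1/2$ when $u\le\E\sup_DX-2$. So for each individual $D$, the theorem covers all large levels in the upper tail, up to a factor depending only on $\rho$.
\item For a Hilbert cube $D=\prod_{i\ge1}[0,\ell_i]$ with $\ell_i>0$ and $\sum_i\ell_i<\infty$, the curvature $\LK_j(D)$ is the $j$-th elementary symmetric function of the $\ell_i$. Every term of the series in Corollary \ref{Cor:infinite} is then present.
\end{itemize}
\end{remark}

\section{Smooth Isotropic Gaussian Random Fields on High-Dimensional Cubes}

We now prove that $1+\kappa$ is optimal. On the cubes considered below, $\EC_D(u)$ has the exponential order of the Chernoff bound obtained from $\E e^{t\sup_DX-t^2/2}\le W(tD)$. We shall improve this inequality by an exponential factor.

The first ingredient is a Slepian-type inequality. Without the constants $\gamma_a$, it is the comparison principle for the Wills functional in \citep{Mourtada23}. We include the short proof.

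\begin{lemma}\label{Lem:comparison}
Let $U$ and $V$ be centered Gaussian families on a countable set, with $\E(U_a-U_b)^2\le\E(V_a-V_b)^2$ for all $a,b$. For any real constants $\gamma_a$,
\[
\E\sup_ae^{\gamma_a+U_a-\E U_a^2/2}\le\E\sup_ae^{\gamma_a+V_a-\E V_a^2/2}.
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that the index set is finite. For $\beta\ge1$, the function $\Phi(y)=(\sum_ae^{\beta y_a})^{1/\beta}$ satisfies $\partial_a\Phi=\sum_b\partial_{ab}\Phi$, and $\partial_{ab}\Phi\le0$ for $a\ne b$. Interpolate linearly between the covariance matrices of $U$ and $V$, keeping the mean of coordinate $a$ equal to $\gamma_a$ minus half its variance. The derivative of $\E\Phi$ along this path is
\[
-\frac14\sum_{a\ne b}\big[\E(V_a-V_b)^2-\E(U_a-U_b)^2\big]\,\E\,\partial_{ab}\Phi\ge0 .
\]
Let $\beta\to\infty$.
\end{proof}

The next proof uses one step of replica symmetry breaking, in the Poisson form of Guerra's bound \citep{Guerra03,ASS03}.

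\begin{lemma}\label{Lem:RSB}
Assume $({\bf A}1)$, $({\bf A}2)$ and $-2\rho'(0)=1$. Let $\alpha,\tau>0$ satisfy
\begin{equation}\label{Eq:unstable}
\tau(1+\alpha\tau)<\kappa\alpha .
\end{equation}
Put $D_N=[0,\alpha\sqrt{2\pi/N}]^N$ and $t=\tau\sqrt N$. There is $c>0$, independent of $N$, such that
\[
\E\exp\Big(t\sup_{D_N}X-t^2/2\Big)\le e^{-cN}(1+\alpha\tau)^N .
\]
\end{lemma}

\begin{proof}
For a small $r>0$, put $\delta=1-\rho_1(r)$ and $b=1-\rho_0(r)-r^2\rho_1(r)/2$. As $r\downarrow0$, we have $\delta\downarrow0$ and $b/\delta^2\to1/(2\kappa)$. The concave function $1-\rho$ lies below its tangent at $r^2$, that is,
\begin{equation}\label{Eq:tangent}
1-\rho(y)\le b+(1-\delta)y/2,\qquad y\ge0 .
\end{equation}

Let $h_i$ and $\eta_i$, $i\ge1$, be independent copies of $h$ and $\eta$. For large $B$, and for $p$ in a countable dense subset of $D_N$, define
\begin{align*}
U_{p,i}&=tX(p)+\sqrt{B-t^2b}\,\eta_i,\\
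V_{p,i}&=t\la\sqrt{1-\delta}\,h+\sqrt\delta\,h_i,p\ra+\sqrt{B-\delta t^2\|p\|^2}\,\eta_i .
\end{align*}
For equal indices $i$, the increments of $U$ are dominated by those of $V$, by \eqref{Eq:increments}. For $i\ne i'$, \eqref{Eq:tangent} gives
\[
\E(U_{p,i}-U_{p',i'})^2\le(1-\delta)t^2\|p-p'\|^2+2B=\E(V_{p,i}-V_{p',i'})^2 .
\]

Let $\zeta>1$, and let $(\gamma_i)$ be an independent Poisson process on $\R$ with intensity $\zeta e^{-\zeta y}dy$. Adding i.i.d.\ variables $R_i$ to its points multiplies the intensity by $\E e^{\zeta R_1}$. Hence
\[
\E\sup_ie^{\gamma_i+R_i}=\Gamma(1-1/\zeta)\,(\E e^{\zeta R_1})^{1/\zeta}.
\]
Apply Lemma \ref{Lem:comparison} conditionally on $(\gamma_i)$, and use this identity on both sides. On the side of $V$, absorb the factor $e^{\zeta\sqrt B\eta_1}$ by shifting $\eta_1$ by $\zeta\sqrt B$. After cancelling $\Gamma(1-1/\zeta)e^{(\zeta-1)B/2}$, we have
\[
\E e^{t\sup_{D_N}X-t^2/2}\le e^{(\zeta-1)t^2b/2}\,\E_h\big(\E_{h_1,\eta_1}e^{\zeta S_B}\big)^{1/\zeta},
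\]
where $S_B$ is the supremum over $q\in tD_N$ of
\[
\la\sqrt{1-\delta}\,h+\sqrt\delta\,h_1,q\ra-\frac{1-\delta}{2}\|q\|^2+\big(\sqrt{B-\delta\|q\|^2}-\sqrt B\big)\big(\eta_1+\zeta\sqrt B\big).
\]
Let $B\to\infty$ with $N$ fixed. The last term tends to $-\zeta\delta\|q\|^2/2$ uniformly in $q$, and is bounded by a constant times $1+|\eta_1|$. Dominated convergence therefore applies.

Since $tD_N=[0,L]^N$ with $L=\sqrt{2\pi}\,\alpha\tau$, the limit factorizes over the coordinates:
\begin{equation}\label{Eq:RSB}
\frac1N\log\E e^{t\sup_{D_N}X-t^2/2}\le\frac{(\zeta-1)\tau^2b}{2}+\Theta(\zeta),
\end{equation}
where
\begin{align*}
\Theta(\zeta)&=\log\E_\eta\Big(\E_{\eta_1}\exp\big\{\zeta F_\zeta(\sqrt{1-\delta}\,\eta+\sqrt\delta\,\eta_1)\big\}\Big)^{1/\zeta},\\
F_\zeta(y)&=\sup_{0\le q\le L}\big[yq-(1+(\zeta-1)\delta)q^2/2\big].
\end{align*}
At $\zeta=1$, the right side of \eqref{Eq:RSB} equals $\log W([0,L])=\log(1+\alpha\tau)$. It remains to show that its derivative there is negative when $r$ is small.

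Write $F=F_1$. The maximizing $q$ is $F'(y)$, so $\partial_\zeta F_\zeta=-\delta F'^2/2$ at $\zeta=1$. Since $F_\zeta$ grows at most linearly, we may differentiate under the expectations. This gives
\[
\Theta'(1)=-\frac{\E\,d_\delta(\sqrt{1-\delta}\,\eta)}{1+\alpha\tau},\qquad
d_\delta(y)=\frac\delta2\E[F'^2e^F]-\E[Fe^F]+\E e^F\log\E e^F,
\]
where $F$ and $F'$ are evaluated at $y+\sqrt\delta\,\eta_1$ in the definition of $d_\delta$. The Gaussian logarithmic Sobolev inequality says precisely that $d_\delta\ge0$.

We have $F(y')=y'^2/2$ on $[0,L]$, while $0\le F(y')\le y'^2/2$ and $|F'(y')|\le|y'|$ everywhere. For fixed $y\in(0,L)$, replacing $F$ by this quadratic changes $d_\delta(y)$ by an amount exponentially small in $1/\delta$. For the quadratic, a Gaussian integration gives
\[
\frac{e^{y^2/(2-2\delta)}}{\sqrt{1-\delta}}\cdot\frac{-\delta-\log(1-\delta)}{2}=\frac{\delta^2}{4}e^{y^2/2}(1+o(1)).
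\]
By Fatou's lemma,
\[
\liminf_{\delta\downarrow0}\delta^{-2}\,\E\,d_\delta(\sqrt{1-\delta}\,\eta)\ge\frac14\int_0^Le^{y^2/2}\varphi(y)\,dy=\frac{\alpha\tau}{4}.
\]
So the derivative of the right side of \eqref{Eq:RSB} at $\zeta=1$ is at most
\[
\frac{\delta^2}{4}\Big(\frac{\tau^2}{\kappa}-\frac{\alpha\tau}{1+\alpha\tau}+o(1)\Big).
\]
By \eqref{Eq:unstable}, this is negative for small $r$. Fix such an $r$, and then choose $\zeta>1$ close to $1$. Neither choice depends on $N$.
\end{proof}

\begin{theorem}\label{Thm:cubes}
Let $X$ be a centered Gaussian field satisfying $({\bf A}1)$ and $({\bf A}2)$, and let $1<\lambda<1+\kappa$. For every sufficiently small $\ell>0$ there is $c>0$ with the following property. For the cubes $D_N=[0,\ell/\sqrt N]^N$, the levels $u_N=\lambda w(D_N)\to\infty$, and all large $N$,
\[
0<\EC_{D_N}(u_N)\le e^{-cu_N^2}\qquad\text{and}\qquad\P\Big\{\sup_{p\in D_N}X(p)\ge u_N\Big\}\le e^{-cu_N^2}\,\EC_{D_N}(u_N).
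\]
\end{theorem}

\begin{proof}
Normalize $-2\rho'(0)=1$ and put $\alpha=\ell/\sqrt{2\pi}$, so that $w(D_N)=\alpha\sqrt N$. The equation $k+(1+k\alpha^2)^{-1}=\lambda$ has a solution $k\in(\lambda-1,\lambda)$, and $k\to\lambda-1<\kappa$ as $\alpha\to0$. Take $\alpha$ so small that $k(1+k\alpha^2)<\kappa$ and $\lambda(1-2\alpha)\ge1$. Then $\tau=k\alpha$ satisfies \eqref{Eq:unstable}. With $z=\tau+1/\alpha>2$, we have $u_N=(\tau+1/z)\sqrt N$. Put
\[
I=\frac{\tau^2}{2}+\frac\tau z-\log(1+\alpha\tau)\ge\tau^2\Big(\frac12-\alpha^2\Big)>0 .
\]
By Lemma \ref{Lem:RSB} and Markov's inequality, there is $c'>0$ such that
\begin{equation}\label{Eq:upper}
\P\Big\{\sup_{D_N}X\ge u_N\Big\}\le e^{-(I+c')N}.
\end{equation}

Let $a=\alpha/\sqrt N$. Then $w_j(D_N)=\binom Nja^j$, and \eqref{Eq:ECintegral} becomes
\[
\EC_{D_N}(u)=\int_u^\infty a^NH_N(x+1/a)\,\varphi(x)\,dx .
\]
The zeros of $H_N$ lie in $(-2\sqrt N,2\sqrt N)$. So for $x\ge0$ the function $H_N(x+1/a)$ is positive, and its logarithmic derivative lies between $0$ and $\alpha\sqrt N/(1-2\alpha)\le u_N$. It follows that
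\[
\Psi(u_N)\le\frac{\EC_{D_N}(u_N)}{a^NH_N(u_N+1/a)}\le e^{-u_N^2/2}.
\]
Now $u_N+1/a=(z+1/z)\sqrt N$. The Plancherel-Rotach asymptotics \citep[Theorem 8.22.9]{Szego75} give, for $z>1$,
\[
\frac1N\log\Big(N^{-N/2}H_N\big((z+1/z)\sqrt N\big)\Big)\to\log z+\frac1{2z^2}.
\]
Since $\alpha z=1+\alpha\tau$, we conclude that $\EC_{D_N}(u_N)=e^{-IN+o(N)}$. As $u_N^2$ is a constant multiple of $N$, the theorem follows from this and \eqref{Eq:upper}.
\end{proof}

\begin{corollary}\label{Cor:noformula}
In Theorem \ref{Thm:cubes}, suppose that $\kappa>1$ and $2<\lambda<1+\kappa$. Let $X_0$ be the centered Gaussian field with covariance $\exp(\rho'(0)\|p-q\|^2)$. Then, for all large $N$,
\[
\P\Big\{\sup_{p\in D_N}X(p)\ge u_N\Big\}\le2e^{-cu_N^2}\,\P\Big\{\sup_{p\in D_N}X_0(p)\ge u_N\Big\}.
\]
Consequently, no function of $\rho'(0)$, $D$ and $u$ approximates both probabilities up to a factor $e^{o(u_N^2)}$.
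\end{corollary}

\begin{proof}
The two fields have the same $w(D)$ and the same $\EC_D$. The value of $\kappa$ for $X_0$ is $1$, so Theorem \ref{Thm:main} applies to $X_0$ at the levels $u_N$. Hence $\EC_{D_N}(u_N)\le2\P\{\sup_{D_N}X_0\ge u_N\}$ for large $N$.
\end{proof}

\begin{remark}
Each cube $D_N\subset\R^N$ in Theorem \ref{Thm:cubes}, together with the field $X$, satisfies the hypotheses of \citep[Theorem 2.3]{Cheng15}. The examples therefore limit every dimension-free version of that theorem. They also show that the order $\sqrt N$ is necessary for convex sets of bounded diameter. The constant $1+\kappa$ is optimal as a guarantee over all convex sets; on a particular set, the approximation may become accurate at lower levels.
\end{remark}

We have not determined the best exponent $c$ in \eqref{Eq:main}, nor the behavior at the critical ratio $u/w(D)=1+\kappa$. Our proofs also use the flatness of the parameter space, through the nearest-point map in Lemmas \ref{Lem:Wills}--\ref{Lem:width}. It would be interesting to find the corresponding constants for convex subsets of high-dimensional spheres and hyperbolic spaces.

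\end{document}
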